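# Conceptor Logic Has No Complete Basis of Bounded Arity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conceptors are matrices that summarize the activity of a neural network. They carry an abstraction order and operations AND, OR and NOT, and Jaeger proposed them as a logic native to neural dynamics. In Boolean logic, and up to approximation in fuzzy logic, connectives with two arguments generate all others. I prove that for conceptors of any dimension $N\ge2$ no bounded number of arguments suffices. Admit negation and *every* operation with at most $k$ arguments that respects abstraction and acts eigenvalue by eigenvalue on commuting conceptors. For each $k\ge2$, an explicit operation of the same kind with $k+1$ arguments is not a limit of the resulting formulas, whatever their size. Another explicit operation, with $n$ arguments and computed by one linear regression, has distance $1/2-O((k/n)^{1/12})$ from all these formulas, while a constant achieves $1/2$. The method also gives a negative answer to Jaeger's question whether linear blending reduces to Boolean operations and aperture adaptation, and it rules out normal forms of bounded depth.

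**Notes on the Structure of this Report.** Section 1 describes the results informally. Section 2 discusses earlier work and fixes notation. Section 3 contains the definitions and statements, and Section 4 the proofs.

## 1 Overview

**Scientific context.** A symbolic system builds complex concepts by combining a few concepts at a time. A neural layer mixes many signals at once. A basic question of neuro-symbolic research is how much of the second activity the first can describe. Conceptors [1] make this question precise, because their logical operations are defined through the statistics of neural signals. Jaeger's report closes by asking, among other things, whether these operations can express the linear blends used for pattern morphing, and whether conceptor expressions have normal forms. Behind both lies the question of *functional completeness*: which primitives does the logic need?

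**Summary of contribution.** I show that no choice of primitives of bounded arity is enough. This holds even if infinitely many primitives are admitted, formulas are arbitrarily large, and approximation is accepted.

- The arity hierarchy is strict at every level (Theorem 1).
- For a certain operation on $n$ conceptors, beating a constant guess by any fixed margin requires primitives with $\Omega(n)$ arguments (Theorem 2). This order is optimal.
- Blending is not a limit of Boolean and aperture expressions (Proposition 4), and there is no normal form of bounded depth (Proposition 5).

**The operations that escape.** OR gives the conceptor of a sum of two independent signals. AND gives the conceptor of what remains of one signal after regression on that sum. The operations in both theorems have the same semantics: mix some signals, remove what can be predicted from other mixtures, and take the conceptor of the remainder.

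**From formulas to martingales.** In dimension at least two, respect for abstraction limits the curvature of a connective from both sides. The curvature of a whole formula is then controlled by a martingale, obtained by walking randomly from the root to a leaf. The arity limits how widely this martingale branches. All estimates depend on the branching and never on the length of the walk, which is why formula size does not matter.

**Discussion.** Both theorems are false for scalar truth values (Proposition 1). The obstruction appears as soon as concepts are ellipsoids that can be rotated against each other. The results also apply outside conceptor theory. They show that monotone matrix functions obey no superposition principle of Kolmogorov's kind, even approximately.

## 2 Introduction

### 2.1 Motivation

Boolean operations on conceptors are used in continual learning [2] and in steering language models [3], and their reading as a fuzzy logic is developed in [4]. I know of no earlier result on their functional completeness. The closest work comes from matrix analysis and network theory.

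On correlation matrices, OR is the sum and AND is the parallel sum of Anderson and Duffin [5]. Kubo and Ando [6] proved that every operator mean of two variables is an integral of weighted parallel sums. In conceptor language this is a completeness theorem, with an approximate disjunctive normal form. In more variables, operator monotone functions are represented by Schur complements (see [7]). Many known multivariable means are nevertheless built from two-variable ones by composition and limits. Poloni [8] studies such constructions and finds obstructions to the symmetries that can be proved for them. Theorem 1 exhibits means that no construction from fewer variables can reach.

Prasolov and Skopenkov [9, Example 2.8] observe that a symmetric Wheatstone bridge is not *exactly* a series-parallel network, because its middle edge can carry zero current. The equal blend of two conceptors is this bridge with a fixed middle edge. Proposition 4 starts from the same vanishing. It needs a further argument, since nonzero currents can tend to zero in a limit.

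In logic, Tardos [10] found a finite bounded partial order whose monotone operations are not finitely generated. Kolmogorov's theorem [11] shows that continuity alone creates no arity hierarchy.

Several tools below are borrowed. Deriving concavity from monotonicity by a $2\times2$ rotation is standard [12]. Entropy bounds on the variation of a martingale of probability vectors appear in [13], and a related polylogarithmic bound for electrical flows in [14]. The test problem in Theorem 2 is Aaronson's Forrelation [15]. Analysing it through second derivatives along a Gaussian interpolation follows Raz and Tal [16] and its reformulations [17, 18]. The operation that solves it is a span program, as in [19].

### 2.2 Mathematical Preliminaries

All matrices are real, and $A'$ is the transpose. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The Frobenius norm is $\|\cdot\|_{\rm fro}$, and $\|\cdot\|_1$ sums the absolute values of all entries. The all-ones vector is $\mathbf 1$.

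The *abstraction order* $A\le B$ means that $B-A$ is positive semidefinite. The set $\mathcal C_N$ of conceptors consists of the symmetric $N\times N$ matrices with $0\le C\le I$. Conceptors without eigenvalue 1 correspond to correlation matrices $R\ge0$ through the order isomorphism $C=R(R+I)^{-1}$. For positive definite correlation matrices, the operations of [1] are
$$\vee:\ R_1+R_2,\qquad \wedge:\ (R_1^{-1}+R_2^{-1})^{-1},\qquad \neg:\ R^{-1},\qquad \varphi(\cdot,\gamma):\ \gamma^2R .$$
The last one is *aperture adaptation*. They are extended by limits to all of $\mathcal C_N$ and to $\gamma\in[0,\infty]$. In particular $\neg C=I-C$. A *blend* is a convex combination of conceptors.

I use the following standard results.

- **Burkholder's inequality** [20]. Let $m_0,\dots,m_L$ be a real martingale, let $\varepsilon_t\in[-1,1]$ be determined at time $t$, and let $s\ge2$. Then $\|\sum_t\varepsilon_t(m_{t+1}-m_t)\|_{L^s}\le(s-1)\|m_L-m_0\|_{L^s}$.
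- **Gaussian interpolation and Poincaré inequality.** Consider a centered Gaussian vector whose covariance $\Sigma_\rho$ is affine in $\rho$. If $c$ is smooth with bounded derivatives up to order two, then $\frac{d}{d\rho}E_\rho c=\frac12E_\rho\operatorname{tr}(\dot\Sigma_\rho\nabla^2c)$ and $\operatorname{Var}_\rho c\le\|\Sigma_\rho\|\,E_\rho\|\nabla c\|^2$.
- **Mehler's formula.** For jointly standard normal $Z_1,Z_2$ with correlation $t$, one has $E[\psi(Z_1)\psi(Z_2)]=\sum_l a_l^2t^l$, where the $a_l$ are the normalized Hermite coefficients of $\psi$.

## 3 Theory

### 3.1 Connectives and Formulas

**Definition 1.** A *connective* of arity $k\ge0$ is a map $F:\mathcal C_N^k\to\mathcal C_N$ with two properties.

1. *It respects abstraction.* If $A_i\le B_i$ for all $i$, then $F(A_1,\dots,A_k)\le F(B_1,\dots,B_k)$.
2. *It has a truth function* $\bar F:[0,1]^k\to[0,1]$. Whenever $C_i=U\operatorname{diag}(c_{i1},\dots,c_{iN})U'$ with a common orthogonal $U$,
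$$F(C_1,\dots,C_k)=U\operatorname{diag}\big(\bar F(c_{1j},\dots,c_{kj})\big)_{j\le N}\,U'.$$

A *$k$-formula* is a finite expression built from variables, $\neg$, and connectives of arity at most $k$.

No continuity is assumed, and only one dimension $N$ is involved. AND, OR and aperture adaptation are connectives by [1, Sections 3.8–3.10]. So are blends and the constants $cI$. Operations that reverse the order in some arguments are obtained by inserting $\neg$. Variables may be repeated, so circuits that reuse intermediate results are covered too.

Every formula $G$ has a truth function $\bar G$. For operations with $n$ arguments put
$$\operatorname{dist}(F,G)=\sup_{c\in(0,1)^n}|\bar F(c)-\bar G(c)| .$$
This is the error on arguments of the form $c_iI$. Lower bounds on it are therefore also lower bounds on the worst error over $\mathcal C_N^n$ in spectral norm.

**Proposition 1.** *For $N=1$, every continuous connective is a uniform limit of 2-formulas.*

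Indeed, let $a$ run through a fine grid in $[0,1]^n$. The expression $\max_a\min_i \bar F(a)\,1_{\{c_i\ge a_i\}}$ is a 2-formula. It equals $\bar F$ at the point $c$ rounded down to the grid.

From now on $N\ge2$.

### 3.2 Residual Connectives

Let $\mathbf s_1,\dots,\mathbf s_n$ be independent centered signals in $\mathbb R^N$ with correlation matrices $R_i$. Fix $a\in\mathbb R^n$ and $B\in\mathbb R^{n\times l}$, and form the mixtures $\mathbf y=\sum_ia_i\mathbf s_i$ and $\mathbf z_j=\sum_iB_{ij}\mathbf s_i$. After linear regression of $\mathbf y$ on $\mathbf z_1,\dots,\mathbf z_l$, the residual has the correlation matrix $R$ given by
$$w_0'Rw_0=\min_{w_1,\dots,w_l\in\mathbb R^N}\sum_i\Big(a_iw_0+\sum_jB_{ij}w_j\Big)'R_i\Big(a_iw_0+\sum_jB_{ij}w_j\Big).\tag{1}$$
This is a Schur complement. It depends only on the affine space $\mathcal A=a+\operatorname{range}B$.

**Definition 2.** The *residual connective* of $\mathcal A$ maps the conceptors of $R_1,\dots,R_n$ to the conceptor of $R$. For arguments with an eigenvalue 1, it is the increasing limit of its values at $(tC_1,\dots,tC_n)$ as $t\uparrow1$.

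Formula (1) is monotone in the $R_i$. For commuting $R_i$ it splits into the scalar problems
$$f(r)=\min_{\xi\in\mathcal A}\sum_ir_i\xi_i^2 .\tag{2}$$
Both properties survive the limit, so this is a connective.

OR arises from $\mathbf y=\mathbf s_1+\mathbf s_2$ with no regressor. AND arises from $\mathbf y=\mathbf s_1$ and $\mathbf z=\mathbf s_1+\mathbf s_2$. The blend $(C_1+C_2)/2$ arises from $\mathbf y=(\mathbf s_1+\mathbf s_2)/\sqrt2$ and $\mathbf z=(\mathbf s_1-\mathbf s_2)/\sqrt2+\mathbf s_3$ with $R_3=I$.

### 3.3 Formulas in Log-Odds Coordinates

Write $r_i=c_i/(1-c_i)=e^{x_i}$. If $\bar G$ maps $(0,1)^n$ into $(0,1)$, its *odds function* is $f(r)=\bar G(c)/(1-\bar G(c))$, and its *log-odds function* is $g(x)=\log f(r)$. Negation becomes $g\mapsto-g$.

**Definition 3.** A *smooth $k$-tree* is a function $g:\mathbb R^n\to\mathbb R$ computed by a finite rooted tree of the following kind. Each leaf carries $x_i$, $-x_i$ or a constant. Each inner node has at most $k$ children and applies to their values a smooth function $h$. The gradient $p=\nabla h$ satisfies everywhere
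$$p_a\ge0,\qquad\sum_ap_a\le1,\qquad-(\operatorname{diag}p-pp')\le\nabla^2h\le\operatorname{diag}p-pp'.\tag{3}$$
A smooth 2-tree is *narrow* if $p_1+p_2=1$ at every node with two children.

**Proposition 2.** *The truth function of a $k$-formula on $(0,1)^n$ is identically 0, is identically 1, or takes values in $(0,1)$. In the last case its log-odds function is a uniform limit of smooth $k$-trees. If the formula uses only $\wedge,\vee,\neg$ and connectives of arity at most one, the trees can be taken narrow.*

The proof is in Section 4.1. It is the only place where $N\ge2$ is used.

### 3.4 A Random Descent Through a Formula

Write $E_t$ for conditional expectation at time $t$.

**Proposition 3.** *Let $g$ be a smooth $k$-tree, $k\ge1$, and let $x\in\mathbb R^n$. There is a martingale $q_0,\dots,q_L$ in $\mathbb R^n$ with the following properties.*

1. *$q_0=\nabla g(x)$ and $q_L\in\{0,\pm e_1,\dots,\pm e_n\}$.*
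2. *Each step has at most $k$ successors, apart from one extra successor at which $q_{t+1}=0$. In a narrow tree at most two successors have positive probability.*
3. *Put $\Gamma_t=E_t[(q_{t+1}-q_t)(q_{t+1}-q_t)']$. There are symmetric matrices $H_t$, determined at time $t$, with*
$$\nabla^2g(x)=E\sum_tH_t,\qquad-\Gamma_t\le H_t\le\Gamma_t.\tag{4}$$

The proof is in Section 4.2. It follows that $\|q_t\|_1\le1$, that $\|\nabla^2g\|\le1$, and that
$$E\sum_t\operatorname{tr}\Gamma_t\le1-\|q_0\|^2.\tag{5}$$

**Passing to limits.** Suppose that smooth trees $g_\nu$ converge pointwise to a smooth function $g$. The bounds just stated and the Arzelà–Ascoli theorem give $\nabla g_\nu\to\nabla g$ locally uniformly. By the divergence theorem, the average of $\nabla^2g_\nu$ over any fixed ball then converges to that of $\nabla^2g$.

### 3.5 Blending and Normal Forms

**Proposition 4.** *Let $0<\mu<1$. The blend $\mu C_1+(1-\mu)C_2$ has positive distance from the set of formulas built from $\wedge,\vee,\neg$ and connectives of arity at most one.*

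In particular, blending can be neither expressed nor approximated by Boolean operations and aperture adaptation. This special case also holds for the random feature conceptors of [1], whose operations have the same truth functions.

For the next statement, allow AND, OR and blends with any number of arguments. The *depth* of a formula counts nested operations of these three kinds. Negations and aperture adaptations are not counted.

**Proposition 5.** *Consider the balanced binary formula of height $D$ on $2^D$ distinct variables, with levels alternating between $\wedge$ and $\vee$. It is not a limit of formulas of depth less than $D/4$.*

So there is no conjunctive or disjunctive normal form, and none with any fixed number of layers. The proofs are in Sections 4.3 and 4.4.

### 3.6 The Arity Hierarchy

One might respond to Proposition 4 by adding blends to the language, as the intrinsic conceptor logic of [1] does. No repair of this kind achieves completeness.

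Let $n\ge3$, and let $v\in\mathbb R^n$ be a unit vector whose entries are distinct, nonzero, and sum to zero. Let $T_n$ be the residual connective of the line $n^{-1/2}\mathbf 1+\mathbb Rv$. It pools $n$ signals and removes one linear trend. It satisfies $T_n(C,\dots,C)=C$, and its odds function is
$$f(r)=\frac1n\left(\sum_ir_i-\frac{(\sum_ir_iv_i)^2}{\sum_ir_iv_i^2}\right).\tag{6}$$

**Theorem 1.** *There is $\varepsilon>0$ such that $\operatorname{dist}(T_n,G)\ge\varepsilon$ for every $(n-1)$-formula $G$.*

The proof is in Section 4.5. It shows that the martingale of a good approximation would have to stay near a rational curve of degree $n-1$. Steps with only $n-1$ successors on this curve cannot produce the required curvature.

### 3.7 A Connective Far from All Formulas

Theorem 1 does not say how large the gap is. The quantitative result rests on the following estimate, proved in Section 4.6.

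**Proposition 6.** *Let $A$ be symmetric, with $\|A\|\le1$ and all entries at most $\beta$ in absolute value. Suppose $\theta=k\beta^2\in(0,1]$. Then every smooth $k$-tree satisfies, at every point,*
$$|\operatorname{tr}(A\nabla^2g)|\le18\sqrt\theta\,\log(1+1/\theta).$$

For $n\ge4$, let $m$ be the power of two with $n/8<m\le n/4$. Let $U$ be the normalized Sylvester–Hadamard matrix of size $m$. It is symmetric and orthogonal, with entries $\pm m^{-1/2}$. Put $u=m^{-1/2}\mathbf 1\in\mathbb R^m$. Let $W_n$ be the residual connective of
$$\mathcal A=\Big\{\tfrac1{\sqrt2}\,(u+b,\ u-b,\ Ub+z,\ Ub-z)\ :\ b,z\in\mathbb R^m,\ u'z=\tfrac14\Big\},\tag{7}$$
padded with $n-4m$ zero coordinates.

**Theorem 2.** *There is an absolute constant $K$ such that for all $n\ge4$, all $k\ge1$ and every $k$-formula $G$,*
$$\operatorname{dist}(W_n,G)\ge\frac12-K\Big(\frac kn\Big)^{1/12}.$$

The proof is in Section 4.7. The constant $I/2$ is within $1/2$ of every connective, and for $k=n$ the error is zero. Thus both the value $1/2$ and the range $k=o(n)$ in which it is approached are best possible.

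### 3.8 Final Summary and Outlook

One linear regression produces operations that obey the same two principles as AND and OR, yet no logic of bounded arity obeying those principles can approximate them. A complete conceptor language needs constructs of unbounded arity, such as the regression (1) itself.

Several questions remain. The exponent $1/12$ has not been optimized. Definition 1 admits only multiples of $I$ as constants, so formulas containing arbitrary stored matrices are not covered. Finally, these results concern what can be expressed. They leave open Jaeger's separate question of complete proof calculi.

## 4 Proofs

### 4.1 Proof of Proposition 2 (Section 3.3)

*Step 1: a single connective.* Let $F$ be a connective, and write $c(r)$ for its truth function in terms of the odds $r\in(0,\infty)^k$. This function is nondecreasing.

Take $a,b\in(0,\infty)^k$, $\lambda\in(0,1)$ and $\epsilon>0$, and put $w=\lambda a+(1-\lambda)b$. Let $O$ be a plane rotation with $O_{11}^2=\lambda$. For large $M$,
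$$O\operatorname{diag}(a_i,b_i)O'\le\operatorname{diag}(w_i+\epsilon,M)\qquad(i=1,\dots,k).$$
Pad both sides with an identity block to size $N$, and pass to conceptors. Each side is a commuting tuple, so Definition 1 gives
$$O\operatorname{diag}(c(a),c(b))O'\le\operatorname{diag}(c(w+\epsilon\mathbf 1),c(M\mathbf 1)).\tag{8}$$

Suppose $c(r)=0$ at some point $r$. For any $a$ we can choose $\lambda,b,\epsilon$ with $w+\epsilon\mathbf 1=r$. The upper left entry of (8) then gives $c(a)=0$, so $c\equiv0$. The dual $\neg F(\neg C_1,\dots,\neg C_k)$ is also a connective. Applying the same argument to it shows that $c\equiv1$ if $c$ takes the value 1.

In the remaining case $0<c<1$. Convert (8) back to correlation matrices. Its upper left entry becomes
$$\lambda f(a)+(1-\lambda)f(b)\le f(w+\epsilon\mathbf 1).$$
Hence $f^+(r)=\inf_{\epsilon>0}f(r+\epsilon\mathbf 1)$ is concave, and therefore continuous. Since $f^+(r-\epsilon\mathbf 1)\le f(r)\le f^+(r)$, we have $f=f^+$. So $f$ is concave. By duality, so is $f^*(r)=1/f(1/r_1,\dots,1/r_k)$.

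*Step 2: smoothing.* A positive concave $f$ satisfies $f(tr)\le tf(r)$ for $t\ge1$. The log-odds function $h$ is therefore nondecreasing and 1-Lipschitz in the maximum norm.

Convolve $h$ with a smooth probability density of small support. This changes $h$ by a uniformly small amount and preserves both properties. It replaces $f$ by a geometric mean of concave functions, which is concave, and the same holds for $f^*$. For the smoothed function,
$$\frac{r_ar_b\,\partial_a\partial_bf}{f}=\big(\nabla^2h+pp'-\operatorname{diag}p\big)_{ab}.$$
Concavity of $f$ gives the upper bound in (3). The function $f^*$ corresponds to $-h(-\,\cdot\,)$ and gives the lower bound.

*Step 3: formulas.* Work upwards from the leaves. If a subformula is identically 0 or 1, fix the corresponding argument of its parent at $0$ or $I$. This gives a connective of smaller arity, and Step 1 yields the stated alternatives by induction.

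In the nondegenerate case, move all negations to the leaves by passing to duals. Then smooth each of the finitely many nodes. By the Lipschitz property, the total error is at most the sum of the individual errors.

AND and OR need no smoothing and have $p_1+p_2=1$. This proves the claim about narrow trees. ∎

### 4.2 Proof of Proposition 3 (Section 3.4)

Evaluate the tree at $x$ and start at the root. At a node with gradient $p$, move to child $a$ with probability $p_a$. With the remaining probability $1-\sum_ap_a$, move to an extra constant leaf. Stay at a leaf once it is reached.

Let $q_t$ be the gradient at $x$ of the subtree rooted at the current node. If the children of a node compute $g_a$, with gradients $q^a$, then the chain rule gives
$$\nabla\big(h(g_1,\dots,g_k)\big)=\sum_ap_aq^a,\qquad\nabla^2\big(h(g_1,\dots,g_k)\big)=\sum_ap_a\nabla^2g_a+Q\,\nabla^2h\,Q',\tag{9}$$
where $Q$ has columns $q^a$. The first identity says that $q_t$ is a martingale. Claims 1 and 2 hold by construction.

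Put $H_t=Q\nabla^2hQ'$ at inner nodes and $H_t=0$ at leaves. Iterating the second identity gives $\nabla^2g=E\sum_tH_t$. Finally $\Gamma_t=Q(\operatorname{diag}p-pp')Q'$, so (3) implies (4). ∎

### 4.3 Proof of Proposition 4 (Section 3.5)

Let $g$ be a narrow tree. Put $\delta(x)=1-\mathbf 1'\nabla g(x)$ and $\delta_t=1-\mathbf 1'q_t$. Then $\delta_L\in\{0,1,2\}$ and $E\delta_L=\delta(x)$.

Each $\Gamma_t$ has rank at most one, so $H_t=\varepsilon_t\Gamma_t$ with $|\varepsilon_t|\le1$. By (4) and the orthogonality of martingale differences,
$$\partial_j\delta(x)=E\Big[\delta_L\sum_t\varepsilon_t\,(q_{t+1,j}-q_{t,j})\Big].$$
For $s\ge2$, Burkholder's inequality bounds the $L^s$ norm of the sum by $2s$. The $L^{s/(s-1)}$ norm of $\delta_L$ is at most $2\delta^{1-1/s}$. Hölder's inequality therefore gives $|\partial_j\delta|\le4s\,\delta^{1-1/s}$. Apply this to $(\delta+\eta)^{1/s}$ and let $\eta\downarrow0$. We obtain
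$$|\delta(x)^{1/s}-\delta(\tilde x)^{1/s}|\le4\|x-\tilde x\|_1\qquad\text{for all }s\ge2.\tag{10}$$

If the blend were a limit of the formulas in question, it would satisfy (10), by Proposition 2 and the convergence of gradients. For the blend, with $c=\mu c_1+(1-\mu)c_2$, differentiation gives
$$\delta=\frac{\mu(1-\mu)(c_1-c_2)^2}{c(1-c)}.$$
This vanishes at $x=(0,0)$ and is positive at $\tilde x=(1/8,0)$. Letting $s\to\infty$ in (10) gives $1\le1/2$, a contradiction. ∎

### 4.4 Proof of Proposition 5 (Section 3.5)

For OR and AND of any arity, $\nabla^2h=\pm(\operatorname{diag}p-pp')$. For a blend with arguments $c_a$ and value $c$,
$$\nabla^2h=\operatorname{diag}\big(p_a(1-2c_a)\big)-(1-2c)pp'.$$
This remains true if some arguments are fixed at 0 or 1. In all three cases $\|\nabla^2h\|_1\le2$. Negation and nondegenerate aperture adaptation are affine in log-odds. By (9), a nondegenerate formula of depth $d$ has $\|\nabla^2g\|_1\le2d$, and so does every smooth limit of such formulas.

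Now take the balanced formula at $x=0$. A given node of height $s$ is visited with probability $2^{s-D}$. There $H_t=\varepsilon_sww'$, where the signs $\varepsilon_s$ alternate with $s$, and $w$ equals $2^{-s}$ on the variables of one child and $-2^{-s}$ on those of the other.

If variables $i\ne j$ have their lowest common ancestor at height $l$, then
$$\partial_i\partial_jg(0)=2^{-D}\Big(-\varepsilon_l2^{-l}+\sum_{s>l}\varepsilon_s2^{-s}\Big).$$
The alternating sum is zero or has the sign of $-\varepsilon_l$, so this entry has absolute value at least $2^{-D-l}$. There are $2^{D+l-1}$ ordered pairs for each $l$. Hence $\|\nabla^2g(0)\|_1\ge D/2$, which forces $d\ge D/4$. ∎

### 4.5 Proof of Theorem 1 (Section 3.6)

Suppose that the theorem fails. By Proposition 2, smooth $(n-1)$-trees $g_\nu$ converge pointwise to the log-odds function $g$ of $T_n$. Below, $K$ denotes constants depending only on $v$, and limits are taken as $\nu\to\infty$.

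*Step 1: near equality in (4).* Put $P=I-vv'$ and $A=I-2vv'$. Expanding (6) at $x=0$ gives
$$\nabla g(0)=\tfrac1n\mathbf 1,\qquad\nabla^2g(0)=\tfrac1n\big(A-\tfrac1n\mathbf 1\mathbf 1'\big),\qquad\operatorname{tr}(A\nabla^2g(0))=1-\tfrac1n .$$
Average over shrinking balls and pass to a subsequence. This yields points $x_\nu\to0$ with
$$\nabla g_\nu(x_\nu)\to\tfrac1n\mathbf 1,\qquad\liminf\operatorname{tr}(A\nabla^2g_\nu(x_\nu))\ge1-\tfrac1n.$$
Take the martingale of $g_\nu$ at $x_\nu$, and omit the index $\nu$.

The matrices $\Gamma_t^\pm=(\Gamma_t\pm H_t)/2$ are positive semidefinite. Therefore
$$\sigma_t:=\operatorname{tr}\Gamma_t-\operatorname{tr}(AH_t)=2v'\Gamma_t^+v+2\operatorname{tr}(P\Gamma_t^-)\ge0 .$$
By (4) and (5), $E\sum_t\sigma_t\to0$.

Every positive semidefinite $M$ satisfies $\|PMv\|^2\le(v'Mv)\operatorname{tr}(PM)$. Applying this to $\Gamma_t^+$ and $\Gamma_t^-$ gives
$$\xi_t:=\|P\Gamma_tv\|\le\sqrt{\sigma_t\operatorname{tr}\Gamma_t}.$$
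By Cauchy–Schwarz and (5),
$$E\sum_t\xi_t\to0.\tag{11}$$

*Step 2: the martingale is confined.* For $\|q\|_1\le1$ define
$$\delta(q)=1-\mathbf 1'q\ge0,\qquad\Xi(q)=P(\operatorname{diag}q-qq')v.$$
Let $\mathcal Z$ be their common zero set. It is a compact set of probability vectors.

Let $\pi_{t,i}^-$ be the conditional probability at time $t$ that $q_L=-e_i$. Then $2\sum_i\pi_{t,i}^-\le\delta(q_t)$, and
$$E_t\sum_{s\ge t}\Gamma_s=\operatorname{diag}q_t-q_tq_t'+2\operatorname{diag}\pi_t^- .$$
Consequently
$$\|\Xi(q_t)\|+\delta(q_t)\le E_t\sum_{s\ge0}\xi_s+2\delta(q_t).$$
The right side is a nonnegative martingale whose mean tends to zero.

Fix a small $\eta>0$. Let $\tau$ be the first time that $q_t$ has distance greater than $\eta$ from $\mathcal Z$, with $\tau=\infty$ if this never happens. By compactness, $\|\Xi\|+\delta$ is bounded away from zero at such points. Doob's maximal inequality gives
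$$\Pr(\tau\le L)\to0.\tag{12}$$

*Step 3: the shape of $\mathcal Z$.* Define polynomials
$$b_i(s)=v_i\prod_{j\ne i}(v_j-s),\qquad B(s)=\sum_ib_i(s),$$
and put $\gamma(s)=(b_i(s)/B(s))_{i\le n}$. The $b_i$ are nonzero multiples of the Lagrange polynomials for the nodes $v_i$. They therefore form a basis of the polynomials of degree at most $n-1$. Since $\sum_iv_i=0$, the degree of $B$ is at most $n-2$.

Let $q\in\mathcal Z$ and $s=v'q$. I claim that $B(s)\ne0$ and $q=\gamma(s)$. The equation $\Xi(q)=0$ says that $q_i(v_i-s)=\lambda v_i$ for some $\lambda$ and all $i$.

- If $\lambda\ne0$, then $s$ differs from every $v_i$, and $q$ is proportional to $(b_i(s))_i$. The claim follows from $\mathbf 1'q=1$.
- If $\lambda=0$, then $q=e_j$ and $s=v_j$ for some $j$. Here $B(s)=b_j(s)\ne0$, and the other $b_i(s)$ vanish.

Fix a smooth compactly supported map $\mathsf e:\mathbb R^n\to\mathbb R^n$ that equals $q-\gamma(v'q)$ on a neighbourhood of $\mathcal Z$ on which $B(v'q)\neq0$. It vanishes on $\mathcal Z$. Take $\eta$ so small that the closed $\eta$-neighbourhood of $\mathcal Z$ lies in this neighbourhood and does not contain 0.

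*Step 4: interpolation.* Consider a step at a time $t<\min(\tau,L)$. By Proposition 3, at most $n-1$ successors lie within $\eta$ of $\mathcal Z$. List their values of $v'q$ as $s_1,\dots,s_{n-1}\in[-1,1]$, padding with zeros if necessary. Let $\kappa$ be the coefficient of $s^{n-2}$ in $B$. Define $\ell\in\mathbb R^n$ by
$$sB(s)-\kappa\prod_{a=1}^{n-1}(s-s_a)=\sum_i\ell_ib_i(s).$$
The left side has bounded coefficients, so $\|\ell\|\le K$. It has degree at most $n-2$, so $\ell'v=0$. At each listed successor, $\ell'\gamma(s_a)=s_a$. It follows that
$$v'q_{t+1}=\ell'q_{t+1}-\ell'\mathsf e(q_{t+1})+\omega,$$
where $|\omega|\le K$ and $\omega=0$ unless $\tau=t+1$.

Take the conditional covariance of both sides with $v'q_{t+1}$. Since $\ell=P\ell$, we have $|\ell'\Gamma_tv|\le K\xi_t$. Thus
$$v'\Gamma_tv\le K\xi_t+\tfrac12v'\Gamma_tv+\tfrac12\operatorname{Var}_t\big(\omega-\ell'\mathsf e(q_{t+1})\big).$$
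Writing $\Delta_t=\mathsf e(q_{t+1})-\mathsf e(q_t)$, we obtain
$$v'\Gamma_tv\le K\big(\xi_t+\Pr\nolimits_t(\tau=t+1)+E_t\|\Delta_t\|^2\big).\tag{13}$$

*Step 5: summation.* Put $\tau^*=\min(\tau,L)$. For $t<\tau^*$ we have $\|\mathsf e(q_t)\|\le K\eta$. Taylor's formula and the martingale property give $\|E_t\Delta_t\|\le K\operatorname{tr}\Gamma_t$. Hence
$$E_t\|\Delta_t\|^2\le E_t\|\mathsf e(q_{t+1})\|^2-\|\mathsf e(q_t)\|^2+K\eta\operatorname{tr}\Gamma_t .$$
Summing and using (5) yields $E\sum_{t<\tau^*}\|\Delta_t\|^2\le K\eta+K\Pr(\tau\le L)$. With (11), (12) and (13), this gives
$$\limsup E\sum_{t<\tau^*}v'\Gamma_tv\le K\eta .$$
On the other hand,
$$E\sum_{t<\tau^*}v'\Gamma_tv=E(v'q_{\tau^*})^2-(v'q_0)^2\ge\sum_iv_i^2q_{0,i}-\Pr(\tau\le L)-(v'q_0)^2\to\frac1n .$$
Since $K$ does not depend on $\eta$, this is a contradiction for small $\eta$. ∎

### 4.6 Proof of Proposition 6 (Section 3.7)

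Let $\pi_t$ be the conditional law of $q_L$ at time $t$. This is a martingale of probability vectors on $2n+1$ labels. We have $q_t=J\pi_t$, where $J$ has columns $0,\pm e_1,\dots,\pm e_n$. The matrix $\tilde A=J'AJ$ has norm at most 2 and entries bounded by $\beta$.

*A single step.* Write $\pi$ for the current law, $\pi^a$ for its successors, and $p_a$ for their probabilities. Put $d^a=\pi^a-\pi$, and let $D$ have columns $\sqrt{p_a}\,d^a$. Then $\Gamma_t=(JD)(JD)'$, and this matrix has rank at most $k$. By (4),
$$H_t=(JD)\,T\,(JD)'$$
for a symmetric $T$ with $\|T\|\le1$ and rank at most $k$. In particular $\|T\|_{\rm fro}\le\sqrt k$. Define
$$\chi_t=\sum_ap_a\sum_j\frac{(d_j^a)^2}{\pi_j+\pi_j^a+\theta}.$$

Split $d^a=d^a_S+d^a_B$, where $d_S^a$ keeps the coordinates with $\pi_j+\pi_j^a\le\theta$. Split $D=D_S+D_B$ accordingly. On the small coordinates the denominator is at most $2\theta$. On the others, the denominators sum to at most 4 for each $a$. Using Cauchy–Schwarz for the second bound, we get
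$$\|D_S\|_{\rm fro}^2\le2\theta\chi_t,\qquad\sum_ap_a\|d_B^a\|_1^2\le4\chi_t .$$

Now
$$\operatorname{tr}(AH_t)=\operatorname{tr}(TD_B'\tilde AD_B)+\operatorname{tr}(TD_S'\tilde AD)+\operatorname{tr}(TD_B'\tilde AD_S).$$
The $(a,b)$ entry of $D_B'\tilde AD_B$ is bounded by $\beta\sqrt{p_ap_b}\,\|d_B^a\|_1\|d_B^b\|_1$. Its Frobenius norm is therefore at most $4\beta\chi_t$. Each of the last two traces is bounded by $2\|D_S\|_{\rm fro}\|D\|_{\rm fro}$. Hence
$$|\operatorname{tr}(AH_t)|\le4\sqrt\theta\,\chi_t+4\sqrt{2\theta\chi_t}\,\|D\|_{\rm fro}.\tag{14}$$

*Summation.* Put $\Lambda=\log(1+1/\theta)$, and use the truncated entropy
$$\Psi(\pi)=\sum_j\psi(\pi_j),\qquad\psi(s)=s\log\frac{1+\theta}{s+\theta}.$$
Then $0\le\Psi\le\Lambda$, and $\psi''(s)=-(s+2\theta)/(s+\theta)^2\le-1/(s+\theta)$. Taylor's formula gives
$$\chi_t\le2\big(\Psi(\pi_t)-E_t\Psi(\pi_{t+1})\big),$$
so $E\sum_t\chi_t\le2\Lambda$. Also $E\sum_t\|D\|_{\rm fro}^2\le E\|\pi_L\|^2=1$.

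Summing (14) and applying Cauchy–Schwarz gives
$$|\operatorname{tr}(A\nabla^2g)|\le8\sqrt\theta\,\Lambda+8\sqrt{\theta\Lambda}.$$
Since $\Lambda\ge\log2$, this is at most $18\sqrt\theta\,\Lambda$. ∎

### 4.7 Proof of Theorem 2 (Section 3.7)

Put $\theta=k/m$, so that $4k/n\le\theta<8k/n$. We may assume that $\theta$ is below a small absolute constant, since otherwise the claim holds by enlarging $K$. Put $\sigma=\theta^{-1/6}$. All implied constants below are absolute.

For $x,y\in\mathbb R^m$, give the four blocks of arguments the log-odds $-x,\,x,\,-y,\,y$. Give the remaining arguments log-odds 0. For $0\le\rho\le1$, let $(x,y)$ be centered Gaussian with covariance
$$\sigma^2(I+\rho A),\qquad A=\begin{pmatrix}0&U\\U&0\end{pmatrix}.$$
For every $\rho$, each of $x$ and $y$ by itself has independent $N(0,\sigma^2)$ coordinates.

*Step 1: formulas barely depend on $\rho$.* After the substitution, $G$ is a $k$-formula in $2m$ variables. Let $g$ be a smooth $k$-tree in these variables, and let $c=1/(1+e^{-g})$.

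The logistic function has first derivative at most $1/4$ and second derivative bounded by $1/10$. Apply Proposition 6 with $\beta=m^{-1/2}$, and note that $|\nabla g'A\nabla g|\le\beta\le\sqrt\theta$. This gives
$$|\operatorname{tr}(A\nabla^2c)|\le5\sqrt\theta\,\log(1+1/\theta).$$
Gaussian interpolation and Proposition 2 now yield, for every $\rho$,
$$|E_\rho\bar G-E_0\bar G|\le3\sigma^2\sqrt\theta\,\log(1+1/\theta)=O(\theta^{1/12}).\tag{15}$$
The bound is trivial if $\bar G$ is identically 0 or 1.

*Step 2: bounds for $W_n$.* Let $X,Y,S_x,S_y$ be the diagonal matrices with entries $\tanh x_i$, $\tanh y_i$, $\operatorname{sech}x_i$, $\operatorname{sech}y_i$. Put $\Phi=u'YUXu$. We use the identity
$$\tfrac12\big(e^{-t}(a+b)^2+e^{t}(a-b)^2\big)=(b-a\tanh t)^2\cosh t+a^2\operatorname{sech}t .$$
In (7), substitute $b=Xu+\epsilon$ and $z=YUb+\zeta$. By (2), the odds function $f$ of $W_n$ is the minimum of
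$$\epsilon'S_x^{-1}\epsilon+\zeta'S_y^{-1}\zeta+u'S_xu+(Ub)'S_y(Ub)$$
subject to $(UYu)'\epsilon+u'\zeta=\frac14-\Phi$. Define
$$\Theta=u'S_xu+u'S_yu+(UXu)'S_y(UXu)+(UYu)'S_x(UYu).$$
Then
$$\frac{(\frac14-\Phi)^2}{\Theta}\le f\le\Theta+\frac{(\frac14-\Phi)^2}{u'S_yu}.\tag{16}$$
The lower bound follows by applying Cauchy–Schwarz to the constraint. For the upper bound, take $\epsilon=0$ and $\zeta$ proportional to $S_yu$.

*Step 3: Gaussian estimates.* The following three estimates hold for every $\rho$.

(a) $E_\rho\Theta=O(\sigma^{-1/2})$. The density of each coordinate is at most $1/\sigma$, so the expectations of $\operatorname{sech}$ and $\operatorname{sech}^2$ are $O(1/\sigma)$. Each $(UXu)_i$ is a sum of $m$ independent symmetric terms bounded by $1/m$. Its fourth moment is therefore at most $3/m^2$. Cauchy–Schwarz gives
$$E_\rho\big[(UXu)_i^2\operatorname{sech}y_i\big]=O(\sigma^{-1/2}/m).$$
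Sum over $i$, and treat the last term of $\Theta$ in the same way.

(b) $\operatorname{Var}_\rho\Phi\le4\sigma^2/m$. This follows from $\|\nabla\Phi\|^2\le2/m$ and the Poincaré inequality.

(c) There is an absolute $c_0>0$ such that $u'S_yu\ge c_0/\sigma$ outside an event of probability $O(\sigma/m)$. Indeed, $u'S_yu$ is an average of $m$ independent variables in $[0,1]$, whose mean $\mu$ is of order $1/\sigma$. Its variance is at most $\mu/m$, and Chebyshev's inequality applies.

Next, $E_0\Phi=0$. Let $a_l$ be the normalized Hermite coefficients of the odd function $\tanh(\sigma\,\cdot)$. By Mehler's formula,
$$E_1\Phi=\frac1m\sum_{i,j}\ \sum_{l\text{ odd}}a_l^2\,U_{ij}^{\,l+1}\ge a_1^2 .$$
As $\sigma\to\infty$, $a_1^2\to2/\pi$. For small $\theta$ we thus have $E_1\Phi>1/4$. By continuity there is $\rho^*\in(0,1)$ with $E_{\rho^*}\Phi=1/4$.

*Step 4: conclusion.* Recall that $\bar W_n=f/(1+f)$ and $1/m\le\theta$. The upper bound in (16), with (a), (b) and (c), gives
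$$E_{\rho^*}\bar W_n\le E_{\rho^*}\min(1,f)=O\big(\sigma^{-1/2}+\sigma/m+\sigma^3/m\big)=O(\theta^{1/12}).$$
The lower bound in (16), with (a) and (b), gives
$$E_0(1-\bar W_n)\le\Pr\nolimits_0(\Phi>1/8)+64\,E_0\Theta=O\big(\sigma^2/m+\sigma^{-1/2}\big)=O(\theta^{1/12}).$$
Comparing with (15),
$$2\operatorname{dist}(W_n,G)\ge E_0(\bar W_n-\bar G)-E_{\rho^*}(\bar W_n-\bar G)\ge1-O(\theta^{1/12}).$$
Since $\theta<8k/n$, the theorem follows. ∎
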